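# Functional approximation by perceptrons with small weights: the non-smooth case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the $C^\infty$ assumption from the Attali–Pagès approximation theorem for 1-hidden layer perceptrons with arbitrarily small positive weights and one common threshold. If the activation is of class $C^m$, $m\ge 0$, and is polynomial on no interval, these perceptrons are dense in $C^m(K)$ for every compact set $K$, for all thresholds outside a meagre set. If $K$ lies in the positive orthant and avoids the origin, only countably many thresholds can fail, and an example shows that these may be dense in an interval. For Hölder activations we obtain sharper results on compact sets containing the origin. We also treat $L^p$ approximation with activations in $L^q_{loc}$, $q>p$.

## 1. Introduction

In 1995, Attali and Pagès proved in [1] that the functions $x\mapsto\sum_i\lambda_i\psi(\theta+\alpha_i.x)$, with weights $\alpha_i\in\,]0,\eta[^d$, are dense in $C^m(K)$ for every $\eta>0$, provided $\psi\in C^\infty$ and $\psi^{(k)}(\theta)\neq0$ for all $k$. They observed that for an analytic nonpolynomial $\psi$ this excludes only countably many thresholds $\theta$.

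Hornik [2] had obtained a single threshold with small weights for analytic $\psi$. For smooth nonpolynomial $\psi$, the Corominas–Sunyer Balaguer theorem supplies a suitable $\theta$ (see [4, Section 3]). Non-smooth activations are treated in [2], [3], [4] and [5], but there the thresholds are allowed to vary. The usual proof smooths $\psi$ by convolution, which uses a whole interval of thresholds.

With one threshold and arbitrarily small weights, the perceptron sees only the germ of $\psi$ at $\theta$. It is then not enough that $\psi$ be nonpolynomial: $\max(t,0)$ fails at every threshold. We show that, outside a small set of thresholds, only two obstructions exist. Either $\psi$ is a polynomial near $\theta$, or $0\in K$ and one of $\psi(\theta),\dots,\psi^{(m)}(\theta)$ vanishes. For $\psi\in C^m$, the exceptional set is (Theorem 2):

- meagre, for arbitrary compact sets and positive weights, which is the setting of [1];
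- countable, for compact subsets of the positive orthant, the origin being allowed when $\psi^{(m)}$ is Hölder;
- of Hausdorff dimension zero, for arbitrary compact sets, when $\psi^{(m)}$ is Hölder and the small weights may have either sign.

To our knowledge, the previous results with both restrictions all rely on a Taylor expansion of $\psi$ at $\theta$ to every order. The last two statements give new information even when $\psi\in C^\infty$.

**Notations:**

- $\mathcal P_M$ is the space of polynomials in one variable of degree at most $M$, and $\|f\|_K:=\sup_K|f|$. "Countable" includes finite. "Hölder" means locally Hölder with some exponent in $]0,1]$.
- A space is *dense in $C^m(K)$* if every $f\in C^m(\mathbb R^d)$ is a limit of its elements, uniformly on $K$ together with all partial derivatives of order at most $m$. The space $L^p(K)$ refers to Lebesgue measure.
- $Z(\psi)$ is the closed set of points having no neighbourhood on which $\psi$ equals a polynomial (almost everywhere, if $\psi$ is only locally integrable). A function and its primitives have the same set $Z$.
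- For $\psi\in C^m(\mathbb R)$, $Z_m(\psi):=\{\theta\in Z(\psi):\ \psi^{(k)}(\theta)\ne0,\ 0\le k\le m\}$.

**Definition:** For $A\subset\mathbb R^d$, the space of *perceptrons with threshold $\theta$ and weights in $A$* is
$$\mathcal N_\theta(A):=\operatorname{span}\{x\mapsto\psi(\theta+\alpha.x):\ \alpha\in A\}.$$

## 2. Approximation on a compact interval

By duality, we have to rule out measures that annihilate all the functions $x\mapsto\psi(\theta+\alpha x)$ with $\alpha$ small. Such a measure gives a meromorphic continuation of a Mellin transform of $\psi$. This device is classical for mean-periodic functions [6], and has an analogue for the backward shift [7]. Our main step is to compare the continuations at neighbouring thresholds.

We use two published results.

- **Krein's theorem** [8, Lecture 16]: if an entire function is a quotient of bounded holomorphic functions in each of the two open half-planes bounded by a line, then it is of exponential type.
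- **Frostman's lemma** [9, Chapter 8]: a compact subset of $\mathbb R$ of positive Hausdorff dimension carries a probability measure $\nu$ with $\nu([t-r,t+r])\le Cr^\sigma$ for all $t,r$, for some $C$ and $\sigma\in\,]0,1]$.

**Proposition 1:** *Let $0\le a<\gamma\le1$ and let $\psi$ be locally $\gamma$-Hölder. Consider nonzero real Radon measures $\mu$ on $[-1,1]\setminus\{0\}$ with $\int|x|^a\,d|\mu|<\infty$, and the equation*
$$\int\big(\psi(\theta+\alpha x)-\psi(\theta)\big)\,d\mu(x)=0.\tag{1}$$

*i) The set of $\theta\in Z(\psi)$ for which some $\mu$ carried by $]0,1]$ satisfies (1) for all small $\alpha>0$ is countable.*

*ii) The set of $\theta\in Z(\psi)$ for which some $\mu$ satisfies (1) for all small $|\alpha|$ has Hausdorff dimension zero.*

**Proof:** 1) *Reduction to a compact family.* For $\kappa\in\{0,1,-1\}$ set
$$u_\theta(t):=\psi(\theta+t)+\kappa\psi(\theta-t),\qquad f_\theta:=u_\theta-u_\theta(0).$$
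In case i) take $\kappa=0$. In case ii), the measure $A\mapsto\mu(A)+\kappa\mu(-A)$ on $]0,1]$ is nonzero for $\kappa=1$ or for $\kappa=-1$, and we rename it $\mu$. In both cases, for some $\eta>0$,
$$\int_{]0,1]}f_\theta(\alpha x)\,d\mu(x)=0,\qquad 0<\alpha<\eta.\tag{2}$$

The function $\hat\mu(z):=\int x^z d\mu(x)$ is bounded and holomorphic for $\Re z>a$. By the Weierstrass theorem it is not identically zero. The Blaschke condition for $\hat\mu(z)\hat\mu(z+1)$ then gives an integer $k\geq2$ with $\hat\mu(k)\hat\mu(k+1)\ne0$.

Fix $\kappa$, $k$ and an integer $N\geq1$. Let $E$ be the set of $\theta\in Z(\psi)\cap[-N,N]$ for which some $\mu_\theta$ satisfies (2) with $\eta=1/N$, together with
$$\int x^a\,d|\mu_\theta|\le N,\qquad|\hat\mu_\theta(k)|\ge1,\qquad|\hat\mu_\theta(k+1)|\ge1.\tag{3}$$
Countably many such sets cover the set under study, so it suffices to treat $E$.

The set $E$ is compact. Indeed, the measures $x^a\mu_\theta$ lie in a weak-* compact ball of the dual of $C_0(]0,1])$, and $\theta\mapsto x^{-a}f_\theta(\alpha x)$ is continuous into $C_0(]0,1])$ because $a<\gamma$. Multiplying $\psi$ by a smooth cutoff equal to 1 on $[-N-2,N+2]$, we may assume that $\psi$ has compact support. Then
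$$|f_\theta(t)|\le C\min(t^\gamma,1)\le Ct^a,\qquad t>0.$$

2) *Choice of neighbouring thresholds.* Suppose that $E$ is uncountable if $\kappa=0$, or of positive dimension if $\kappa=\pm1$. Set $\ell:=1$ in the first case and $\ell:=2$ in the second. We claim that there are an uncountable $E'\subset E$ and $\beta\ge1$ with the following property.

$(*)$ For each $\theta\in E'$ there are arbitrarily small $r>0$ such that $E'\cap[\theta-r,\theta+r]$ contains points $\tau_0=\theta,\tau_1,\dots,\tau_\ell$ at mutual distances at least $r^\beta$.

If $\ell=1$, take the condensation points of $E$ and $\beta=1$.

If $\ell=2$, take a Frostman measure $\nu$ on $E$. Let $E'$ be the set of $\theta\in E$ such that $\nu([\theta-r,\theta+r])\ge r^2$ for arbitrarily small $r$. The points of $E$ where this inequality fails for all $r<r_0$ are covered, for each $r<r_0$, by $O(1/r)$ intervals of mass less than $r^2$. Hence $E'$ has full measure, and it is uncountable since $\nu$ has no atom. With $\beta:=3/\sigma$, two intervals of radius $r^\beta$ have total mass at most $2Cr^3<r^2$ for small $r$. So $\tau_1$ and $\tau_2$ can be chosen in turn.

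3) *Continuation of the Mellin transform.* For $\Re z<\gamma$ set
$$G_\theta(z):=\int_0^1f_\theta(t)t^{-z-1}dt-\frac{u_\theta(0)}z+\int_1^\infty u_\theta(t)t^{-z-1}dt.\tag{4}$$
This equals $\int_0^\infty u_\theta(t)t^{-z-1}dt$ when $\Re z<0$, and $\int_0^\infty f_\theta(t)t^{-z-1}dt$ when $0<\Re z<\gamma$. For $\theta\in E$ and $a<\Re z<\gamma$, Fubini's theorem and (2) give
$$\hat\mu_\theta(z)G_\theta(z)=H_\theta(z):=\int_{1/N}^\infty\Big(\int f_\theta(\alpha x)\,d\mu_\theta(x)\Big)\alpha^{-z-1}d\alpha.\tag{5}$$
The inner integral is $O(\alpha^a)$, uniformly in $\theta \in E$. So $H_\theta$ is holomorphic for $\Re z>a$ and, with $c:=(a+\gamma)/2$,
$$|H_\theta(z)|\le CN^{\Re z},\qquad\Re z\ge c.\tag{6}$$
Thus $G_\theta$ extends meromorphically to $\mathbb C$. By (3), it has no pole at $k$ or $k+1$.

Write $\Delta_R:=\{|z+6|\le R\}$. We claim that for each $R$ there is a constant $C_R$ such that every $\theta\in E$ admits a monic polynomial $Q_\theta$, with degree and moduli of zeros at most $C_R$, satisfying
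$$|Q_\theta G_\theta|\le C_R\quad\text{on }\Delta_R.\tag{7}$$

By (4), $zG_\theta(z)$ is uniformly bounded on $\Delta_R\cap\{\Re z\le c\}$. It remains to consider $L:=\Delta_R\cap\{\Re z\ge c\}$. By (3) and Montel's theorem, the closure of $\{\hat\mu_\theta:\theta\in E\}$ is compact and does not contain 0. For $g$ in this closure, choose an open $\varepsilon$-neighbourhood $U$ of $L$, with $\overline U\subset\{\Re z>a\}$, such that $g$ has no zero on $\partial U$.

For $\hat\mu_\theta$ close to $g$, we have $|\hat\mu_\theta|\geq\frac12\min_{\partial U}|g|$ on $\partial U$, and $\hat\mu_\theta$ has as many zeros in $U$ as $g$ by Rouché's theorem. Let $q_\theta$ be the monic polynomial with these zeros. The maximum principle bounds $q_\theta/\hat\mu_\theta$ on $U$, uniformly for these $\theta$. A finite covering of the closure, together with (5) and (6), gives (7) with $Q_\theta(z):=zq_\theta(z)$.

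4) *Differentiation with respect to the threshold.* Fix $\theta\in E'$. Take $r_j\to0$ and corresponding points $\tau_0,\dots,\tau_\ell$ (depending on $j$) as in $(*)$. Set
$$D_j(z):=\ell!\sum_{i=0}^\ell\frac{G_{\tau_i}(z)}{\prod_{i'\ne i}(\tau_i-\tau_{i'})},\qquad D(z):=(z+1)\cdots(z+\ell)\,G_\theta(z+\ell).$$
For $z\in\Delta_1$ we have $\Re(-z-1)\ge4$ and, for every real $\tau$,
$$G_\tau(z)=\int\psi(y)\big[(y-\tau)_+^{-z-1}+\kappa(\tau-y)_+^{-z-1}\big]dy.$$
This is a $C^3$ function of $\tau$, with bounds uniform in $z\in\Delta_1$ for $\tau$ near $\theta$. Its $\ell$-th derivative at $\theta$ is $D(z)$. Since $D_j(z)$ is $\ell!$ times a divided difference, it is an average of the $\ell$-th derivative over $[\theta-r_j,\theta+r_j]$. Hence $|D_j-D|\le Cr_j$ on $\Delta_1$.

Given $\rho>1$, put $\omega:=1/(2\beta+2)$ and $R:=\rho^{1/\omega}$. Use (7) with radius $R+2$, and set $S_j(z):=Q_\theta(z+\ell)\prod_iQ_{\tau_i}(z)$. The function $S_j(D_j-D)$ is holomorphic on $\Delta_R$. It is $O(r_j^{-2\beta})$ there, and $O(r_j)$ on $\Delta_1$. Hadamard's three circles theorem yields
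$$\sup_{\Delta_\rho}|S_j(D_j-D)|\le Cr_j^{\,1-\omega-2\beta\omega}=Cr_j^{\,\omega}\longrightarrow0.\tag{8}$$
Along a subsequence, $S_j$ converges to a monic polynomial $S$. Along it, $D_j\to D$ uniformly on each circle in $\Delta_\rho$ that avoids the zeros of $S$ and the poles of $D$.

5) *Location of the poles.* Let $\Pi_n(z):=z(z-1)\cdots(z-n+1)$. Suppose that $\Pi_kG_\tau$ is holomorphic on $\{\Re z<b\}$ for every $\tau\in E'$. By (4), this is true for $b=\gamma$.

Then every $\Pi_kD_j$ is holomorphic on this half-plane. Let $z_0$ be a point of the half-plane and take $\rho>|z_0+6|+1$. By step 4, on a small circle centred at $z_0$, the function $\Pi_kD$ is a uniform limit of functions holomorphic in the disc. Its Laurent coefficients of negative index at $z_0$ therefore vanish. So
$$\Pi_k(z)D(z)=\Pi_{k+\ell}(z+\ell)\,G_\theta(z+\ell)$$
is holomorphic for $\Re z<b$. Since $G_\theta$ has no pole at $k$ or $k+1$, it follows that $\Pi_kG_\theta$ is holomorphic for $\Re z<b+\ell$.

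This holds for every $\theta\in E'$. By induction, $\Pi_kG_\theta$ is entire for every $\theta\in E'$.

6) *The germ of $f_\theta$ is polynomial.* Let $\theta\in E'$. Set $p_i:=-\operatorname{Res}_{z=i}G_\theta$ and $P(t):=\sum_{i=1}^{k-1}p_it^i$. The function
$$\Phi(z):=\int_0^1(f_\theta-P)(t)\,t^{-z-1}dt$$
is holomorphic for $\Re z<\gamma$ and bounded for $\Re z\le c$. By step 5, the formula
$$\Phi(z)=G_\theta(z)-\int_1^\infty f_\theta(t)t^{-z-1}dt-\sum_{i=1}^{k-1}\frac{p_i}{i-z},\qquad\Re z>0,$$
extends it to an entire function.

On $\{\Re z>c\}$ each term on the right is a quotient of bounded holomorphic functions. For the first term, write $G_\theta=(N^{-z}H_\theta)/(N^{-z}\hat\mu_\theta)$ and use (6). By Krein's theorem, $\Phi$ is of exponential type.

On the imaginary axis, $\Phi$ is the Fourier transform of the square integrable function $s\mapsto(f_\theta-P)(e^{-s})\mathbf 1_{s>0}$. By the Paley–Wiener theorem, this function has compact support. Thus $f_\theta=P$ on some interval $[0,\varepsilon_\theta]$, $\varepsilon_\theta>0$.

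7) *Contradiction.* If $\theta\in Z(\psi)$ and $\psi$ is polynomial on some $]\theta,\theta+\varepsilon[$, then $\theta$ is the left endpoint of a component of $\mathbb R\setminus Z(\psi)$. There are only countably many such points. For $\kappa=0$ this contradicts step 6.

For $\kappa=\pm1$, choose $\varepsilon>0$ such that $E'':=\{\tau\in E':\varepsilon_\tau\ge\varepsilon\}$ is uncountable. For $\tau\in E''$, the distribution $v:=\psi^{(k)}$ satisfies
$$v(x)=-\kappa(-1)^k\,v(2\tau-x)\quad\text{on }\{0<|x-\tau|<\varepsilon\}.$$
All but countably many $\theta\in E''$ are limits of points $\tau_j\in E''\setminus\{\theta\}$. Compose the reflections about $\theta$ and $\tau_j$. On any open interval relatively compact in $]\theta,\theta+\varepsilon[$, this gives $v(x)=v(x+2\tau_j-2\theta)$ for large $j$. Hence $v'=0$ on $]\theta,\theta+\varepsilon[$, and $\psi$ is polynomial there. We reach the same contradiction. □

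We now turn to positive weights on an interval around 0, with $\psi$ merely continuous. The proof uses the argument of Fort's theorem on semicontinuous set-valued maps [10] and a rescaling in the manner of [11]. The principle that translates of a blow-up are again blow-ups at typical points is familiar from tangent measures [9, Chapter 14].

**Proposition 2:** *Let $\psi\in C(\mathbb R)$. There is a meagre set $X\subset\mathbb R$ with the following property. If $\theta\in Z(\psi)\setminus X$, $\eta>0$, and $\mu$ is a finite real measure on $[-1,1]$ such that*
$$\int\psi(\theta+\alpha x)\,d\mu(x)=0,\qquad0<\alpha<\eta,\tag{9}$$
*then $\mu$ is carried by $\{0\}$.*

**Proof:** 1) *The set $X$.* Let $Y:=[-1,1]\setminus\{0\}$. Give $C(Y)$ the topology of locally uniform convergence, and let $(O_i)$ be a countable base. For $n\geq1$, let $B_n(t)$ be the set of functions
$$g(y)=\int\psi(t+uy)\varphi(u)\,du,\qquad\varphi\in C_c^\infty(]0,1/n[),\quad\int\varphi=0,$$
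which satisfy $\|g\|_{[-1,1]}<1$. They all vanish at $y=0$. The sets
$$W_{n,i}:=\{t:\ g|_Y\in O_i\text{ for some }g\in B_n(t)\},$$
$$U_k:=\{t:\ \psi\text{ is }C^k\text{ near }t\text{ and }\psi^{(k)}(t)\ne0\}$$
are open. The union $X$ of their boundaries is therefore meagre.

Fix $\theta$, $\eta$, $\mu$ as in the statement, and an integer $n\geq1/\eta$. We claim that
$$\theta_j\to\theta,\quad g_j\in B_n(\theta_j),\quad g_j\to g\text{ in }C(Y)\qquad\Longrightarrow\qquad\int_Yg\,d\mu=0.\tag{10}$$
Indeed, if $g\in O_i$ then $\theta\in\overline{W_{n,i}}$, so $\theta\in W_{n,i}$. Hence $g$ is a limit in $C(Y)$ of elements of $B_n(\theta)$. These have zero $\mu$-integral over $Y$, by (9) and Fubini's theorem. Dominated convergence gives (10).

2) *The smooth case, which is that of [1].* Suppose that for each $k$, $\psi$ is $C^k$ on some neighbourhood of $\theta$. Since $\theta\in Z(\psi)$, we have $\theta\in\overline{U_k}$, so $\theta\in U_k$. Differentiating (9) $k$ times at $\alpha=0$ gives $\int x^kd\mu=0$ for all $k$. Hence $\mu=0$.

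3) *Rescaling in the non-smooth case.* Otherwise, there is $M\ge2$ such that a primitive $\Psi$ of $\psi$ is $C^M$ on no neighbourhood of $\theta$. Set $s:=M+\frac12$ and
$$e_F(t,r):=\inf_{P\in\mathcal P_M}\|F-P\|_{[t-r,t+r]}.$$

If $e_\Psi(t,r)\le Cr^s$ for all intervals $[t-r,t+r]$ inside an open interval, then $\Psi$ is $C^M$ there. To see this, take $\chi\in C_c^\infty(]-1,1[)$ with integral 1 and vanishing moments of orders $1,\dots,M$, and set $\chi_i:=2^i\chi(2^i\cdot)$. The derivatives of order at most $M$ of $\Psi*(\chi_{i+1}-\chi_i)$ are locally $O(2^{-i/2})$, hence summable in $i$.

For $j\geq1$ let $\delta(t,r):=1/j-|t-\theta|-r$, and for $\varepsilon>0$ let
$$\Sigma_\varepsilon:=\sup_{r>0,\ \delta(t,r)>0}\ \frac{\delta(t,r)^s\,e_\Psi(t,r)}{\max(\varepsilon r,r^s)}.$$
This is finite because $\Psi$ is locally Lipschitz. By the previous paragraph, $\Sigma_\varepsilon\to\infty$ as $\varepsilon\downarrow0$.

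Choose $(t_j,r_j)$ at which the quotient is at least $\Sigma_\varepsilon/2$. Since $e_\Psi$ is bounded on the range considered, we can take $\varepsilon$ so small that $\delta(t_j,r_j)\ge2jr_j$. Set $A_j:=e_\Psi(t_j,r_j)>0$ and
$$T_j(x):=\frac{\Psi(t_j+r_jx)-P_j(x)}{A_j},$$
where $P_j\in\mathcal P_M$ is chosen so that $\|T_j\|_{[-1,1]}=e_{T_j}(0,1)=1$.

If $|b|+\rho\le j$, then $\delta(t_j+r_jb,r_j\rho)\ge\delta(t_j,r_j)/2$. The choice of $(t_j,r_j)$ therefore gives
$$e_{T_j}(b,\rho)\le2^{s+1}\max(\rho,\rho^s),\qquad|b|+\rho\le j.\tag{11}$$

Let $2^I\le j$ and $0\le i<I$. The best approximations of $T_j$ on $[-2^i,2^i]$ and on $[-2^{i+1},2^{i+1}]$ differ by $O(2^{is})$ on the first interval, hence by $O(2^{is+(I-i)M})$ on $[-2^I,2^I]$. Summing over $i$ gives $\|T_j\|_{[-2^I,2^I]}\le C2^{Is}$.

On a fixed compact interval, for large $j$, (11) also shows that $T_j$ is within $O(\rho)$ of the finite-dimensional space of piecewise polynomials of degree at most $M$ on a grid of mesh $\rho\le 1$. So $(T_j)$ is totally bounded there. After extraction, $T_j$ converges locally uniformly to a function $T$. It satisfies (11) for all $b$ and $\rho$, and
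$$|T(x)|\le C(1+|x|)^s,\qquad e_T(0,1)=1.\tag{12}$$

4) *Passing to all translates of $T$.* Let $b\in\mathbb R$ and $\varphi:=\phi^{(M)}$, where $\phi\in C_c^\infty(]0,\infty[)$. Then $\varphi$ annihilates $\mathcal P_{M-1}$ and $\varphi'$ annihilates $\mathcal P_M$. With $\theta_j:=t_j+r_jb\to\theta$, we have for $y\in Y$
$$g_j(y):=\frac1{A_j}\int\psi(\theta_j+uy)\,\varphi(u/r_j)\,du=-\frac1y\int T_j(b+uy)\varphi'(u)\,du.$$
By (11), $|g_j|\le C_\varphi$ for large $j$, with $C_\varphi$ independent of $b$. So $g_j/(C_\varphi+1)\in B_n(\theta_j)$ for large $j$, and (10) gives
$$\int_Y\Big(\frac1y\int T(b+uy)\varphi'(u)\,du\Big)d\mu(y)=0,\qquad b\in\mathbb R.\tag{13}$$
The expression in parentheses is bounded by $C_\varphi$.

5) *Fourier transform.* There is $\chi\in C_c^\infty(\mathbb R)$ such that $S:=(T*\chi)'$ is not a polynomial. Otherwise, the growth bound in (12) would put every $T*\chi$, and hence $T$, in $\mathcal P_M$, whereas $e_T(0,1)=1$.

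Convolve (13) with $\chi$ in the variable $b$ and integrate by parts. Since $\int\varphi=0$, we may restore the point $y=0$, and we get
$$\int_{[-1,1]}\int S(b+uy)\varphi(u)\,du\,d\mu(y)=0,\qquad b\in\mathbb R.$$
Let $F(\xi):=\int e^{i\xi y}d\mu(y)$. Taking Fourier transforms in $b$, we see that the smooth function $\xi\mapsto\int F(u\xi)\varphi(u)du$ vanishes on the support of the tempered distribution $\hat S$.

This support contains some $\xi_0\ne0$, independent of $\phi$. So $\int F(u\xi_0)\phi^{(M)}(u)du=0$ for every $\phi$, and $F^{(M)}$ vanishes on a half-line. Being entire, $F$ is a polynomial. Being bounded on $\mathbb R$, it is constant. Hence $\mu$ is carried by $\{0\}$. □

The two propositions give the following result in one variable.

**Theorem 1:** *Let $m\geq0$ be an integer and $1\le p<q\le\infty$. In each line of the table, there is a set $X$ of the stated size such that $\mathcal N_\theta(A)$ is dense in the stated space for all the stated thresholds, all $\eta>0$ and all $0<u<v$.*

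| | Activation | $A$ | Space | Thresholds | $X$ |
|---|---|---|---|---|---|
| i) | $\psi\in C^m$ | $]0,\eta[$ | $C^m([-v,v])$ | $Z_m(\psi)\setminus X$ | meagre |
| ii) | $\psi\in C^m$ | $]0,\eta[$ | $C^m([u,v])$ | $Z(\psi)\setminus X$ | countable |
| iii) | $\psi^{(m)}$ Hölder | $]0,\eta[$ | $C^m([0,v])$ | $Z_m(\psi)\setminus X$ | countable |
| iv) | $\psi^{(m)}$ Hölder | $]-\eta,\eta[$ | $C^m([-v,v])$ | $Z_m(\psi)\setminus X$ | dimension 0 |
| v) | $\psi\in L^q_{loc}$ | $]0,\eta[$ | $L^p([0,v])$ | $Z(\psi)\setminus X$ | countable |
| vi) | $\psi\in L^q_{loc}$ | $]-\eta,\eta[$ | $L^p([-v,v])$ | $Z(\psi)\setminus X$ | dimension 0 |

**Proof:** The exceptional sets in Propositions 1 and 2 do not depend on $\eta$, so we may rescale to $v=1$. By the Hahn–Banach theorem, it suffices to show that a continuous linear form $\Lambda$ vanishing on $\mathcal N_\theta(A)$ is zero.

a) *Cases i), iii), iv).* Write $\Lambda(g)=\sum_{k<m}c_kg^{(k)}(0)+\int g^{(m)}d\mu$, with $\mu$ a finite measure on the interval. Then
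$$\sum_{k<m}c_k\psi^{(k)}(\theta)\alpha^k+\alpha^m\int\psi^{(m)}(\theta+\alpha x)\,d\mu(x)=0,\qquad\alpha\in A.$$
Let $\alpha\to0$. Since $\theta\in Z_m(\psi)$, we find in turn that $c_0,\dots,c_{m-1}$ and the total mass of $\mu$ vanish. So $\psi^{(m)}$ satisfies (9), and it satisfies (1) for $\alpha\in A$.

Apply Proposition 2 in case i), and Proposition 1 with $a=0$ in cases iii) and iv). Outside the exceptional set, $\mu$ is carried by $\{0\}$. Its total mass is zero, so $\mu=0$.

b) *Cases v), vi).* Here $\Lambda(g)=\int gh$ with $h\in L^{p'}$, $1/p+1/p'=1$. A primitive $\Psi$ of $\psi$ is locally Hölder with exponent $\gamma:=1-1/q$. Choose $a\in\,]1-1/p,\gamma[$. Hölder's inequality gives $\int|x|^{a-1}|h(x)|dx<\infty$.

Integrating $\int\psi(\theta+\alpha x)h(x)dx=0$ with respect to the weight yields
$$\int\big(\Psi(\theta+\alpha x)-\Psi(\theta)\big)\frac{h(x)}x\,dx=0,\qquad\alpha\in A.$$
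Fubini's theorem applies because $\int_{-\eta}^\eta|\psi(\theta+\alpha x)|d\alpha\le C|x|^{\gamma-1}$. Proposition 1, applied to $\Psi$, gives $h=0$.

c) *Case ii).* Take for $X$ the set of case v) with $p=1$, $q=2$. Fix a nonzero $\varphi\ge0$ in $C_c^\infty(]0,1[)$, and define the continuous function $h(x):=\Lambda\big(y\mapsto\varphi(x/y)/y\big)$. For $g\in C^m([0,1])$,
$$\int_0^1\varphi(t)\,\Lambda\big(g(t\,\cdot)\big)\,dt=\int_0^1g(x)h(x)\,dx.$$
The left side vanishes for $g\in\mathcal N_\theta(]0,\eta[)$, so $h=0$ by case v). Taking $g(x)=x^n$ shows that $\Lambda$ vanishes on all polynomials. Hence $\Lambda=0$. □

## 3. Approximation on a compact subset of $\mathbb R^d$

We can now state the main result.

**Theorem 2:** *Let $\psi:\mathbb R\to\mathbb R$, let $m\geq0$ be an integer and let $1\le p<q\le\infty$. The following statements hold for every $d\geq1$ and every $\eta>0$, with exceptional sets that do not depend on $d$, $\eta$ or the compact set $K$.*

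*i) Let $\psi\in C^m$. For all $\theta\in Z_m(\psi)$ outside a meagre subset of $\mathbb R$, $\mathcal N_\theta(]0,\eta[^d)$ is dense in $C^m(K)$ for every $K\subset\mathbb R^d$.*

*ii) Let $\psi\in C^m$. For all but countably many $\theta\in Z(\psi)$, $\mathcal N_\theta(]0,\eta[^d)$ is dense in $C^m(K)$ for every $K\subset[0,\infty[^d\setminus\{0\}$.*

*iii) Let $\psi\in C^m$ with $\psi^{(m)}$ Hölder. For all but countably many $\theta\in Z_m(\psi)$, $\mathcal N_\theta(]0,\eta[^d)$ is dense in $C^m(K)$ for every $K\subset[0,\infty[^d$.*

*iv) Let $\psi\in C^m$ with $\psi^{(m)}$ Hölder. For all $\theta\in Z_m(\psi)$ outside a set of Hausdorff dimension zero, $\mathcal N_\theta(]-\eta,\eta[^d)$ is dense in $C^m(K)$ for every $K\subset\mathbb R^d$.*

*v) Let $\psi\in L^q_{loc}$. The conclusions of iii) and iv) hold with $Z(\psi)$ in place of $Z_m(\psi)$ and $L^p(K)$ in place of $C^m(K)$.*

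**Proof:** Take the exceptional sets of Theorem 1. For $w\in\,]0,1[^d$, the map $x\mapsto w.x$ sends $K$ into an interval of the type required there. Approximate $t^k$ on this interval by perceptrons in one variable, and substitute $t=w.x$. The resulting weights $\alpha w$ are admissible.

The substitution preserves $C^m$ convergence by the chain rule. It preserves $L^p$ convergence because the image of Lebesgue measure on $K$ has a bounded density. So $(w.x)^k$ lies in the closure of the perceptrons.

These powers span the homogeneous polynomials of degree $k$. Indeed, if a linear form $\Lambda$ annihilates them, the polynomial $w\mapsto\sum_{|n|=k}\frac{k!}{n!}\Lambda(x^n)w^n$ vanishes on an open set, so all $\Lambda(x^n)$ vanish. Finally, polynomials are dense in $C^m(K)$ and in $L^p(K)$. □

**Corollary:** *Let $\psi\in C^m(\mathbb R)$ and let $I$ be an open interval. Let $\Theta$ be the set of $\theta\in I$ such that $\mathcal N_\theta(]0,\eta[^d)$ is dense in $C^m(K)$ for all $d$, $\eta$ and $K$. The following are equivalent:*

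- *$\psi$ is polynomial on no open subinterval of $I$;*
- *$I\setminus\Theta$ is meagre;*
- *$\Theta$ is dense in $I$.*

**Proof:** Under the first condition, $Z_m(\psi)\cap I$ is open and dense in $I$, so Theorem 2 i) gives the second. Baire's theorem then gives the third.

If $\psi$ is a polynomial near $\theta$, then for small $\eta$ the restriction of $\mathcal N_\theta(]0,\eta[)$ to $[0,1]$ is finite-dimensional. So $\Theta\subset Z(\psi)$, and the third condition implies the first. □

**Remarks:**

- The conditions on $\theta$ in Theorem 2 are necessary. For $\theta\in Z(\psi)$, this is the argument just given. If $0\in K$ and $\psi^{(k)}(\theta)=0$ for some $k\le m$, then all derivatives of order $k$ of every perceptron vanish at the origin.
- Let $F$ be a Cantor set, possibly of positive measure, and let $\psi-1$ be a $C^\infty$ function with zero set $F$. At each $\theta\in F$, the Taylor series of $\psi$ is the constant 1, so the method of [1] produces only constants. Yet iii) gives density in $C([0,1]^d)$ for all but countably many $\theta\in F$.
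- Statement i) gives no information when $Z(\psi)$ is nowhere dense. Statement ii) provides a threshold whenever $Z(\psi)$ is uncountable. It applies, for instance, to Cantor's staircase function.

## 4. Choice of the hidden layer

### 4.1. A hidden layer drawn at random

Since only countably many thresholds fail, the whole hidden layer can be drawn in advance, and only the output weights need to be fitted.

**Theorem 3:** *Let $\psi\in C^m(\mathbb R)$ be polynomial on no interval, and let $\eta>0$. Let $\theta$ have any law without atoms, and let $\alpha_1,\alpha_2,\dots$ be independent and uniform on $]0,\eta[^d$. Almost surely, the functions $x\mapsto\psi(\theta+\alpha_i.x)$ span a dense subspace of $C^m(K)$ for every compact $K\subset[0,\infty[^d\setminus\{0\}$.*

**Proof:** Here $Z(\psi)=\mathbb R$. Almost surely, $\theta$ avoids the countable set of Theorem 2 ii), and $(\alpha_i)$ is dense in $]0,\eta[^d$. The result follows since $\alpha\mapsto\psi(\theta+\alpha.x)$ is continuous into $C^m(K)$. □

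### 4.2. Thresholds to avoid

The exceptional sets cannot be dispensed with, nor taken to be nowhere dense.

**Theorem 4:** *For every $m\ge0$ there is $\psi\in C^m(\mathbb R)$, with $\psi^{(m)}$ Hölder and $]0,1[\,\subset Z_m(\psi)$, having the following property. For every dyadic rational $\theta\in\,]0,1[$ and all small $\eta$, $\mathcal N_\theta(]-\eta,\eta[)$ is not dense in $C^m([1/8,1])$.*

**Proof:** Let $L$ be the distribution function of a random number in $[0,1]$ whose binary digits are independent and equal to 0 with probability $1/3$ (see [12]). It is strictly increasing on $[0,1]$. It is Hölder, since a dyadic interval of length $2^{-n}$ has mass at most $(2/3)^n$.

For $\theta=j2^{-n}\in\,]0,1[$ and $0\le t\le2^{-n}$, independence of the digits gives
$$L(\theta+\tfrac t2)-L(\theta)=\tfrac13\big(L(\theta+t)-L(\theta)\big),\qquad L(\theta-\tfrac t2)-L(\theta)=\tfrac23\big(L(\theta-t)-L(\theta)\big).$$
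No nonzero polynomial satisfies $P(t/2)=P(t)/3$, so $Z(L)=[0,1]$. Define $\psi$ by $\psi^{(m)}=L$ and $\psi=0$ on $]-\infty,0]$. Then $\psi,\dots,\psi^{(m)}$ are positive on $]0,1[$.

Let $(Vg)(x):=g(x/2)$ and $\eta\le2^{-n}$. By the two identities, every $g\in\mathcal N_\theta(]-\eta,\eta[)$ satisfies
$$\big[(V-1)(V-\tfrac13)(V-\tfrac23)\,g^{(m)}\big](1)=0.$$
The left side is a nonzero continuous linear form on $C^m([1/8,1])$. □

## 5. Conclusion

For an activation that is polynomial on no interval, the conclusion of [1] holds in $C^m$ at a generic threshold, with no smoothness beyond the $m$ derivatives being approximated. On the positive orthant away from the origin, the countability of the exceptional thresholds, noted in [1] for analytic activations, holds for all such activations.

Our proofs proceed by duality and give no bound on the number of hidden units. We do not know whether the exceptional sets in Theorem 2 i) and iv) are always countable, nor whether the Hölder assumption can be removed from iii).
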